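\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}[1]{\left\langle #1\right\rangle}
\newcommand{\EOL}{\textup{\textsc{End-of-Line}}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\enc}{\mathtt{enc}}
\DeclareMathOperator{\dec}{\mathtt{dec}}
\DeclareMathOperator{\pen}{\mathtt{pen}}
\DeclareMathOperator{\Select}{\mathtt{Select}}

\title{Boosting global stability against efficient adversaries}
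\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A learning algorithm is globally stable if, on every source of data, it outputs one particular accurate predictor with noticeable probability. Chase, Moran and Yehudayoff ('23) proved that this probability cannot be boosted. For every learner of a class of VC dimension $d$, a fixed-point theorem supplies a ``hard distribution'' on which the probability is essentially at most $1/d$.

We show that this barrier can be overcome when the distribution has to be produced efficiently. At a cost polynomial in $1/\rho$, any algorithm with stability $\rho$ can be converted to one whose output lies in a list of size $k$, unless the distribution reveals a solution to a fixed, public instance of \EOL\ on $k\log(1/\rho)$ bits. As a result, locating a hard distribution is $\PPAD$-complete under randomized reductions, even if $1/d$ is relaxed to $1/d^{0.01}$. With black-box access, forcing stability $O(1/k)$ takes $d^{\Theta(k)}$ runs of the learner, unconditionally. Under subexponential cryptographic assumptions, we also remove the shared randomness from every efficient replicable learner, with lists of polylogarithmic size.

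The proofs rest on a computational counterexample to Sperner's lemma: a face-preserving map of the simplex, with polynomial Lipschitz constant, whose values all appear to lie in faces of low dimension.
\end{abstract}

\maketitle

\section{Introduction}

Two laboratories that study one population by one method should reach the same conclusion. Learning theory has two main versions of this demand. In the \emph{replicability} of Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS}, the laboratories share a random string, which must be independent of the population. In the \emph{global stability} of Bun, Livni and Moran~\cite{BLM}, they share only the algorithm.

Chase, Moran and Yehudayoff~\cite{CMY} asked whether global stability can be boosted, and found that it cannot. If a class has VC dimension $d$, then every learner has a \emph{hard distribution} on which its output is spread over at least $d$ predictors. Dixon, Pavan, Vander Woude and Vinodchandran~\cite{DPVV} proved a similar bound for estimating the biases of coins. Later works extended the obstruction to weak learners~\cite{CCMY,BHHLT26}, identified it with a covering dimension~\cite{BHHLT25}, and related it to the number of random bits that must be shared~\cite{HM}.

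These lower bounds allow an arbitrary distribution. The one in~\cite{CMY} is tailored to the algorithm by solving a $(d-1)$-dimensional fixed-point problem. If no efficient process could have produced that distribution, then there is little reason to expect to meet it. This suggests the following question.

\begin{tcolorbox}
\begin{center}
Can the hard distribution be found?
\end{center}
\noindent{\em Or can stability be boosted on all distributions that an efficient adversary is able to construct, even after reading the code of the learner?}
\end{tcolorbox}

Our first result is such a boosting theorem. We plant in the learner an instance of \EOL, the problem that defines the class $\PPAD$. On every distribution, the new learner either outputs a predictor from a short list or solves the instance. The size of the list is governed by the instance, and it can be far below the VC dimension.

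Our second result says that the assumption and the trade-off are the right ones. Locating a hard distribution is equivalent to \EOL. In the black-box model no assumption is needed, and we determine the complexity of the problem up to a constant in the exponent.

Our third result concerns replicable learners. Their shared string can be replaced by an instance of \EOL\ that is published once, before the distribution is chosen. The price is a short list of outputs in place of a single one.

Coding theory has followed a similar course. Bounds that are tight for adversarial channels can be beaten when the channel is computationally bounded~\cite{Lipton,MPSW}. Efficient adversaries that choose the input after seeing the public randomness have also been studied in distributed computing~\cite{HN}.

\section{Main definitions}

A predictor is a map $h:X\to\{\pm\}$. Its loss on a distribution $\mc D$ over $X\times\{\pm\}$ is $L_{\mc D}(h)=\Pr_{(x,y)\sim\mc D}[h(x)\ne y]$. The distribution is realizable by a class $\mc H$ if $\inf_{h\in\mc H}L_{\mc D}(h)=0$. The class of all predictors on $[d]=\{1,\dots,d\}$ is denoted by $\{\pm\}^d$.

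A learner $\mc A$ is a randomized algorithm that maps a sample $S\sim\mc D^n$ to a predictor. Each predictor is represented by a unique string, and can be evaluated within the running time of $\mc A$. Predictors on $[d]$ are represented by their truth tables.

\subsection{Stability on a distribution}

We need the usual notions one distribution at a time.

\begin{definition}
A learner $\mc A$ is \emph{$(\rho,\eps)$-stable on $\mc D$} if some predictor $h$ satisfies
\[
L_{\mc D}(h)\le\eps\qquad\text{and}\qquad\Pr_{S\sim\mc D^n}[\mc A(S)=h]\ge\rho .
\]
Otherwise, $\mc D$ is \emph{$(\rho,\eps)$-hard} for $\mc A$. The learner is \emph{$(k,\eps,\delta)$-list replicable on $\mc D$} if there is a list of at most $k$ predictors, each of loss at most $\eps$, that contains $\mc A(S)$ with probability at least $1-\delta$.
\end{definition}

Global stability and list replicability for $\mc H$ require these properties on all realizable distributions. For $\{\pm\}^d$, the supremum of the achievable $\rho$ is $1/d$ and the best list size is $d$~\cite{CMY}.

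\begin{definition}
A learner with \emph{$\ell$ shared bits} receives a string $r\in\{0,1\}^\ell$ in addition to its sample and its private coins. It is \emph{$\eps$-replicable on $\mc D$} if, for uniform $r$ and independent samples $S,S'$,
\[
\Pr\big[\mc A(S;r)=\mc A(S';r)\text{ and }L_{\mc D}(\mc A(S;r))\le\eps\big]\ge0.99 .
\]
\end{definition}

\subsection{Stability modulo a search problem}

An instance of \EOL\ \emph{on $m$ bits} is a loopless directed graph $G$ on $V=\{0,1\}^m$. All in-degrees and out-degrees are at most one, and the vertex $0$ has an outgoing edge and no incoming edge. A \emph{query} to a vertex returns the edges at that vertex. The graph is given by a circuit or an oracle that answers queries. A \emph{solution} is a vertex other than $0$ with exactly one incident edge. Finding a solution is the defining complete problem of $\PPAD$~\cite{Pap}. It is hard on average under cryptographic assumptions; see e.g.~\cite{BPR}.

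\begin{definition}
Let $\mc B$ be an algorithm that maps a sample to a predictor or to a solution of $G$. It is \emph{$(k,\eps,\delta)$-list replicable on $\mc D$ modulo $G$} if there is a list $\mc L$ of at most $k$ predictors, each of loss at most $\eps$, such that
\[
\Pr\big[\mc B(S)\in\mc L\text{ or }\mc B(S)\text{ is a solution of }G\big]\ge1-\delta .
\]
\end{definition}

We regard $\mc B$ as an ordinary learner by replacing a solution with some predictor, say the output of the learner from which $\mc B$ was built. If this ordinary learner is not $(k,\eps,2\delta)$-list replicable on $\mc D$, then a single run on $\mc D$ solves $G$ with probability at least $\delta$. So, anyone who can sample such a distribution can solve $G$.

The instance $G$ is part of the code of $\mc B$. Nothing is secret, and $\mc D$ may depend on $G$. In particular, the lower bound of~\cite{CMY} applies to $\mc B$.

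\section{Main results}

Throughout, $k_0$ is a sufficiently large absolute constant. We make no attempt to optimize constants.

\subsection{Boosting}

Our main theorem applies to every learner, and uses it as a black box.

\begin{theorem}\label{thm:boost}
Let $\mc A$ be a learner, let $\rho,\eps,\delta\in(0,\frac12]$, let $k\ge k_0$, and let $G$ be an instance of \EOL\ on $m$ bits. There is an algorithm $\mc B$ that is $(k,2\eps,\delta)$-list replicable modulo $G$ on every distribution on which $\mc A$ is $(\rho,\eps)$-stable. It makes
\[
N=\Big(\frac1{\rho\eps}\Big)^{O(1)}\,2^{O(m/k)}\,\log\frac1\delta
\]
calls to $\mc A$, draws $N$ further examples, and makes $O(\log\frac1\rho)$ queries to $G$. Its running time is polynomial in $N$, $m$ and the running time of $\mc A$.
\end{theorem}

To interpret the theorem, put $d=1/\rho$. Suppose that $1/\eps$, $1/\delta$ and the running time of $\mc A$ are polynomial in $d$. Draw $G$ from an efficiently samplable family that no algorithm of time $t(m)$ solves with probability $1/t(m)$. In each row below, $\mc B$ runs in polynomial time. Every polynomial-time adversary has negligible probability of constructing a distribution on which $\mc A$ is $(\rho,\eps)$-stable and $\mc B$ is not $(k,2\eps,2\delta)$-list replicable.

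\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
hardness $t(m)$ & list size $k$ & choice of $m$\\ \hline
every polynomial & $d^{\gamma}$, for any fixed $\gamma>0$ & $k$\\
$2^{m^{\Omega(1)}}$ & $(\log d)^{O(1)}$ & $k$\\
$2^{\Omega(m)}$ & any $k\le d$ tending to infinity & $k\log d$
\end{tabular}
\end{center}

\subsection{The complexity of instability}

{\em Is a hardness assumption necessary, and can the lists be shorter?} Both questions are answered by an effective version of the argument in~\cite{CMY}.

\begin{proposition}\label{prop:locate}
Suppose we are given $k\ge2$ points that are shattered by $\mc H$, and a learner $\mc A$ with sample size $n$. With probability $0.99$, a realizable $(\frac{1.1}k,\frac1{2k})$-hard distribution for $\mc A$ can be found in either of two ways:
\begin{enumerate}
\item by running $\mc A$ at most $(nk)^{O(k)}$ times;
\item by solving one instance of \EOL, which is constructed in randomized polynomial time from a circuit for $\mc A$.
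\end{enumerate}
\end{proposition}

Thus no efficient learner for $\{\pm\}^d$ has lists of constant size against all polynomial-time adversaries, and the last row of the table cannot be improved. The second item shows that $\PPAD$ must be hard if the barrier is to be overcome at all. Together with Theorem~\ref{thm:boost}, it gives an equivalence.

\begin{theorem}\label{thm:ppad}
For every fixed $\gamma\in(0,1)$, the following problem is equivalent to \EOL\ under randomized polynomial-time reductions. Given a circuit that computes a learner for $\{\pm\}^d$, where $d^{1-\gamma}\ge1.1$, find a realizable distribution that is $(d^{-\gamma},\frac1{2d})$-hard for it.
\end{theorem}

Each reduction makes a single call and succeeds with constant probability. Hence the problem is hard on average if and only if \EOL\ is.

If the adversary can run the learner but cannot read it, then no assumption is needed.

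\begin{theorem}\label{thm:box}
There is an absolute constant $C$ such that for all $k\ge k_0$ and $d\ge5k$, there is a distribution over learners for $\{\pm\}^d$, of sample size at most $d^C$, with the following property. Any adversary that runs the learner at most $d^k$ times, on samples and coins of its choice, finds a realizable $(\frac1{4k},\frac1{2d})$-hard distribution with probability $O(d^{-k})$.
\end{theorem}

By Proposition~\ref{prop:locate}, applied with $5k$ points, $d^{O(k)}$ runs suffice against every learner with this sample size.

\subsection{Shared randomness}

A replicable learner with $\ell$ shared bits has stability about $2^{-\ell}$, so Theorem~\ref{thm:boost} applies to it at a cost exponential in $\ell$. The cost can be made quasi-polynomial.

\begin{theorem}\label{thm:shared}
Let $\mc A$ be a learner with $\ell\ge2$ shared bits, and let $\eps,\delta,k,G,m$ be as in Theorem~\ref{thm:boost}. There is an algorithm $\mc B$ with no shared bits that is $(k,2\eps,\delta)$-list replicable modulo $G$ on every distribution on which $\mc A$ is $\eps$-replicable. It makes
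\[
N=(\ell m)^{O(\log\ell)}\,2^{O(m/k)}\,\log\frac1\delta
\]
calls to $\mc A$. Its running time is polynomial in $N$, $1/\eps$ and the running time of $\mc A$, where a query to $G$ counts as one step.
\end{theorem}

A pseudorandom generator makes the cost polynomial. Let $\lambda$ be a security parameter, and let ``efficient'' mean polynomial in $\lambda$. We assume the following.
\begin{itemize}
\item[(a)] There are efficient generators of any polynomial output length, with seed length $(\log\lambda)^{O(1)}$, that fool all circuits of polynomial size.
\item[(b)] One can efficiently sample instances of \EOL\ on $(\log\lambda)^{O(1)}$ bits that efficient algorithms solve only with negligible probability.
\end{itemize}
These follow, by scaling down, from subexponentially secure generators and subexponential average-case hardness of $\PPAD$.

\begin{corollary}\label{cor:shared}
Assume (a) and (b). Let $\mc A$ be an efficient learner with shared bits, and let $\eps,\delta\ge\lambda^{-O(1)}$. One can efficiently sample an efficient learner $\mc B$ with no shared bits such that the following holds for some $k=(\log\lambda)^{O(1)}$. Every efficient adversary that reads $\mc B$ has negligible probability of producing a circuit that samples a distribution on which $\mc A$ is $\eps$-replicable and $\mc B$ is not $(k,2\eps,2\delta)$-list replicable.
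\end{corollary}

The proofs of Theorems~\ref{thm:boost} and~\ref{thm:shared} use neither realizability nor binary labels. They apply to any efficiently computable loss with values in $[0,1]$.

\subsection{A geometric picture}

Let $\Delta_d$ be the simplex of probability vectors in $\R^d$, with the $\ell_1$ metric. Think of $p\in\Delta_d$ as a score vector, whose support is the set of acceptable answers. A learner knows $p$ only approximately. To keep its list short, it would like to move the mass of $p$ continuously onto a few acceptable answers. This is impossible: by Sperner's lemma, a continuous map that takes every face of $\Delta_d$ into itself is onto.

We construct such a map for which the points with large image support are hidden. When an algorithm evaluates a map using queries to $G$, we call an input \emph{quiet} if none of the queried vertices is a solution.

\begin{theorem}\label{thm:map}
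For all $d\ge2$, $k\ge k_0$ and every instance $G$ on $m$ bits, there is a map $f:\Delta_d\to\Delta_d$ such that:
\begin{enumerate}
\item $\supp f(p)\subseteq\supp p$ for every $p$.
\item $f$ has Lipschitz constant $\Lambda=d^{O(1)}2^{O(m/k)}$.
\item $f(p)$ is evaluated with $O(\log d)$ queries. For rational $p$, the time is polynomial in $d$, $m$ and the length of $p$.
\item $|\supp f(p)|\le k$ for every quiet $p$.
\end{enumerate}
\end{theorem}

Color each point $p$ by a largest coordinate of $f(p)$. This is a Sperner coloring, and a cell of diameter less than $1/(\Lambda k(k+1))$ whose vertices are quiet has at most $k$ colors (see the proof of Lemma~\ref{lem:select}). So, it is $\PPAD$-hard to find a cell with even $d^\gamma$ of the $d$ colors, at a mesh that is inverse polynomial in $d$.

Two earlier results are closest to this one. Rubinstein~\cite{Rub} proved hardness of Brouwer's theorem at constant precision in the normalized Euclidean norm. This corresponds to finding all but a small constant fraction of the colors. Gao, Roghani, Rubinstein and Saberi~\cite{GRRS} proved that finding three colors is hard, at a mesh of $2^{-\Theta(dm)}$. In our application the number of colors is the list size, and the inverse mesh governs the sample size. We therefore need few colors and a coarse mesh at the same time.

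\subsection{Future directions}

{\em Can the cost in Theorem~\ref{thm:shared} be made polynomial without a generator?} Our recursion has depth $\log\ell$ and loses a polynomial factor at every level.

Our algorithms test predictors on fresh data. {\em Is there a similar boosting theorem for tasks in which correctness cannot be tested?}

Finally, the constant $k_0$ and the exponents in our proofs are large. {\em Is there a practical rounding scheme whose unstable inputs are hard to find?}

\section{Stability mechanism}\label{sec:map}

This section proves Theorem~\ref{thm:map}. We first build a map on a two-dimensional complex whose approximate fixed points solve $G$. We then encode the complex in a cube, and use the map to round almost all coordinates of a vector to $0$ or $1$. This makes a probability vector sparse, and an expander turns sparsity into a halving of the dimension.

The first step is a variant of the path construction of Hirsch, Papadimitriou and Vavasis~\cite{HPV}. The use of error-correcting codes in such constructions is due to Rubinstein~\cite{Rub}. The use of expanders resembles sparse recovery in $\ell_1$~\cite{BGIKS}.

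We write $s_+=\max\{s,0\}$ and $\cl s=\min\{1,s_+\}$. A number is \emph{fractional} if it lies in $(0,1)$. We often use the inequality
\begin{equation}\label{eq:norm}
\Big\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\Big\|_1\le\frac{2\|u-v\|_1}{\|u\|_1}.
\end{equation}

\subsection{A map with hidden fixed points}

Let $Z=\{\alpha e_v:\alpha\in[0,1],\,v\in V\}\subseteq\R^V$, and let
\[
Y=Z\times Z\subseteq\R^{V\times\{1,2\}}.
\]
Both carry the $\ell_\infty$ metric. The space $Y$ is the union of the unit squares $Y_{u,v}$ spanned by $e_{(u,1)}$ and $e_{(v,2)}$.

\begin{lemma}\label{lem:phi}
There is an absolute rational constant $\theta\in(0,1)$ such that for every $G$ there is an $O(1)$-Lipschitz map $\varphi:Y\to Y$, evaluated with two queries and $O(1)$ arithmetic operations, that satisfies $\|\varphi(y)-y\|_\infty\ge\theta$ for every quiet $y$.
\end{lemma}

\begin{proof}
Define a graph $G'$ on $V\times\{1,2\}$. It has an edge $(v,1)\to(v,2)$ for each non-isolated vertex $v$ of $G$, and an edge $(u,2)\to(v,1)$ for each edge $u\to v$ of $G$. Its components are isolated vertices, paths, and cycles of length at least four. One path starts with the edge from $o=(0,1)$ to $o'=(0,2)$. Every end of a path other than $o$ is a copy of a solution.

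Let $Y_G$ be the union of the squares that correspond to edges of $G'$. Define a retraction $\pi:Y\to Y_G$ as follows. Set the coordinates of isolated vertices to zero. If two positive coordinates remain and they are not adjacent in $G'$, subtract the smaller from both.

The points of norm one in $Y_G$ form a drawing of the edges of $G'$. The edge $a\to a'$ is drawn as the path of length two from $e_a$ through $e_a+e_{a'}$ to $e_{a'}$. For a point $z$ of the drawing and $|\tau|\le1$, let $z\oplus\tau$ be the result of moving a signed distance $\tau$ along the orientation, stopping at the ends of paths.

For $y\in Y_G$, put $t=\|y\|_\infty$ and $b=\cl{4(y_o-y_{o'})}$. If $t>0$, put $z=y/t$. Define
\[
\psi(y)=
\begin{cases}
\max\{1-4t,\,b\}\cdot e_o & t\le\frac14,\\[2pt]
\max\{\cl{4t-1},\,b\}\cdot\big(z\oplus\max\{-1,4t-3\}\big) & t\ge\frac14 .
\end{cases}
\]
The formulas agree at $t=\frac14$. Indeed, if $b>0$ then $z$ is in the first half of the edge $o\to o'$, and so $z\oplus(-1)=e_o$.

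Set $\varphi=\psi\circ\pi$. On $Y_{u,v}$ it is evaluated by querying $u$ and $v$, where the vertex $0$ is used for a component of $y$ that vanishes. The formulas show that $\varphi$ is $O(1)$-Lipschitz on each square. The coordinatewise minimum of $y,y'\in Y$ shares a square with each of them, and is within $\|y-y'\|_\infty$ of both. Hence $\varphi$ is $O(1)$-Lipschitz on $Y$.

Suppose that $\varphi(y)=y$. Then $y\in Y_G$ and $\psi(y)=y$. If $t\le\frac14$, then $y=te_o$ and $t=\max\{1-4t,4t\}\ge\frac12$, a contradiction. So $t>\frac14$, and for $\tau=\max\{-1,4t-3\}$ we have
\[
t=\max\{\cl{4t-1},b\}\qquad\text{and}\qquad z\oplus\tau=z .
\]
The first equation excludes $t=\frac34$, so $\tau\ne0$. By the second equation, $z$ is an end of a path. If $z=e_o$ then $b=1$, so $t=\tau=1$ and $z\oplus\tau\ne z$. Thus $y$ is a positive multiple of the unit vector of a copy of a solution.

Consequently, if neither $u$ nor $v$ is a solution, then $\|\varphi(y)-y\|_\infty$ has a positive minimum on the compact square $Y_{u,v}$. Up to renaming coordinates, the restriction of $\varphi$ to this square is determined by the edges of $G'$ at $(u,1)$ and $(v,2)$, and by which of the vertices involved are $o$ and $o'$. The number of such patterns is bounded independently of $G$. Take $\theta$ below the smallest of the corresponding minima.
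\end{proof}

\subsection{A continuous decoder}

We use standard codes of large distance. They are obtained by concatenation and generalized minimum distance decoding~\cite{Forney}; see also~\cite{GI}.

\begin{fact}\label{fact:code}
For every $\beta\in(0,1)$ there is $q_0$ such that for every $n$ there is a code $\{0,1\}^n\to[q_0]^n$ with polynomial-time encoding, and with polynomial-time decoding from $e$ errors and $s$ erasures whenever $2e+s\le(1-\beta/2)n$.
\end{fact}

Fix a rational $\beta\in(0,1)$; implicit constants may depend on it. Cut a vertex $v\in V$ into $\lceil m/n\rceil$ pieces, encode each piece, and bundle the symbols position by position. This gives a code
\[
c:V\to[q]^n,\qquad q=2^{O(1+m/n)},
\]
with the same decoding guarantee. In particular, distinct codewords agree in fewer than $\beta n/2$ positions. Put
\[
\eta=\frac\theta{200q}.
\]

We encode a point of $Z$ in two \emph{blocks} of $n$ coordinates each. Every coordinate in the first block of $\enc(\alpha e_v)$ equals $(1+\alpha)/3$. The $j$-th coordinate in the second block equals $(1+\alpha c(v)_j/q)/3$. The map $\enc:Z\to[\frac13,\frac23]^{2n}$ is $1$-Lipschitz in $\ell_\infty$. The decoder treats coordinates that are already $0$ or $1$ as erasures.

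\begin{lemma}\label{lem:dec}
There is a polynomial-time map $\dec:[0,1]^{2n}\to Z$ with
\[
\|\dec(x)-\dec(x')\|_\infty=O\Big(\frac{\|x-x'\|_1}{\eta n}\Big)
\]
and with the following property. Let $z\in Z$. Suppose that in each block at least $\beta n$ coordinates satisfy $|x_i-\enc(z)_i|<\eta$, and at most $\beta n/8$ other coordinates of $x$ are fractional. Then $\|\dec(x)-z\|_\infty\le\theta/4$.
\end{lemma}

\begin{proof}
For each of the two blocks $I$, let
\[
M_I(x,z)=\max\Big\{\beta n,\ \sum_{i\in I}\cl{4\min\{x_i,1-x_i\}}\Big\}-\sum_{i\in I}\cl{2-\frac{|x_i-\enc(z)_i|}\eta}.
\]
Define $\pen(x,z)=\sum_I\big(\frac8{\beta n}M_I(x,z)-1\big)_+$ and
\[
\dec(x)_v=\Big(\max_{\alpha\in[0,1]}\big\{\alpha-\pen(x,\alpha e_v)\big\}-\frac\theta4\Big)_+ .
\]
For every $z$, the function $\pen(\cdot,z)$ is $O(1/(\eta n))$-Lipschitz in $\ell_1$. The claimed Lipschitz bound follows.

Say that $x$ \emph{matches} $z$ if $\pen(x,z)<1$. In this case $M_I(x,z)<\beta n/4$ for both blocks. In a block $I$, let
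\[
W=\{i\in I:\tfrac14\le x_i\le\tfrac34\},\qquad T_z=\{i\in I:|x_i-\enc(z)_i|<2\eta\}\subseteq W .
\]
A match gives $|T_z|\ge\max\{\beta n,|W|\}-\beta n/4$. So if $x$ matches both $z$ and $z'$, which may be equal, then in each block
\begin{equation}\label{eq:overlap}
|T_z\cap T_{z'}|\ge|T_z|+|T_{z'}|-|W|\ge\beta n/2 .
\end{equation}
Write $z=\alpha e_v$ and $z'=\alpha'e_{v'}$. The first block gives $|\alpha-\alpha'|<12\eta$. The second gives at least $\beta n/2$ positions $j$ with $|\alpha c(v)_j-\alpha'c(v')_j|<12\eta q$. At these positions, $\alpha'|c(v)_j-c(v')_j|<24\eta q<\theta/4$. Any two matches therefore satisfy
\begin{equation}\label{eq:unique}
|\alpha-\alpha'|<12\eta,\qquad\text{and}\qquad v=v'\ \text{ if }\ \alpha'>\theta/4 .
\end{equation}
If $\dec(x)_{v'}>0$, then the maximum is attained at some $\alpha'>\theta/4$ for which $x$ matches $\alpha'e_{v'}$. By~\eqref{eq:unique}, at most one coordinate of $\dec(x)$ is positive. Thus $\dec(x)\in Z$.

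Now let $z=\alpha e_v$ satisfy the hypothesis of the lemma. Then $M_I(x,z)\le\beta n/8$ in both blocks, so $\pen(x,z)=0$ and $\dec(x)_v\ge\alpha-\theta/4$. By~\eqref{eq:unique}, the other coordinates vanish, and $\dec(x)_v\le(\alpha+12\eta-\theta/4)_+\le\alpha$.

It remains to compute $\dec(x)$. For each $i$ in the first block with $\hat\alpha=3x_i-1>0$, form a word from the second block. Erase the positions outside $W$, and for $j\in W$ round $q(3x_j-1)/\hat\alpha$ to the nearest element of $[q]$. Decoding these words gives at most $n$ candidate vertices.

Suppose that $x$ matches $z=\alpha e_v$ with $\alpha>\theta/4$. Take $i\in T_z$ in the first block, so that $|\hat\alpha-\alpha|<6\eta$ and $\hat\alpha>\theta/8$. Every $j\in T_z$ in the second block satisfies
\[
\Big|\frac{q(3x_j-1)}{\hat\alpha}-c(v)_j\Big|<\frac{12\eta q}{\theta/8}<\frac12 .
\]
By~\eqref{eq:overlap}, the word has $2e+s\le2(|W|-|T_z|)+n-|W|\le(1-\beta/2)n$. So $v$ is a candidate, and $\dec(x)$ vanishes outside the candidates. For each candidate, we maximize a piecewise linear function of $\alpha$ with $O(n)$ pieces.
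\end{proof}

\subsection{Rounding}

In the next two lemmas, $\gamma\in(0,1)$ is a fixed rational and implicit constants may depend on it. All the maps run in polynomial time.

\begin{lemma}\label{lem:round}
For all $d\ge d_0(\gamma)$ there is a map $R:[0,1]^d\to[0,1]^d$, evaluated with $O(1)$ queries, such that:
\begin{enumerate}
\item $R(x)_i=x_i$ whenever $x_i\in\{0,1\}$.
\item $R$ is $2^{O(1+m/d)}$-Lipschitz in $\ell_1$.
\item For quiet $x$, at most $\gamma d$ coordinates of $R(x)$ are fractional.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta=\gamma/3$ and $B=\lceil9/\gamma\rceil$. Choose $B$ disjoint blocks of $n=\lfloor d/B\rfloor$ coordinates. The basic step acts on four blocks, and leaves all other coordinates unchanged.

\begin{tcolorbox}
\begin{center}
A rounding step on four blocks
\end{center}
\begin{enumerate}
\item Apply $\dec$ to the first two blocks and to the last two blocks. This gives $y\in Z\times Z=Y$.
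\item Apply $\enc$ to both components of $\varphi(y)$. This gives $w\in[\frac13,\frac23]^{4n}$.
\item Replace each $x_i$ in the four blocks by $\cl{\frac12+\frac{x_i-w_i}{2\eta}}$.
\end{enumerate}
\end{tcolorbox}

The step preserves zeros and ones. In the four blocks, the new $x_i$ is fractional exactly when $|x_i-w_i|<\eta$. By Lemmas~\ref{lem:phi} and~\ref{lem:dec}, the map $x\mapsto w$ has $\ell_1$ Lipschitz constant $4n\cdot O(1/(\eta n))=O(1/\eta)$. So the step has Lipschitz constant $O(\eta^{-2})=2^{O(1+m/d)}$.

Suppose that the step is quiet, and that afterwards each of the four blocks still has at least $\beta n$ fractional coordinates. We claim that it turned more than $\beta n/8$ fractional coordinates into zeros or ones. Otherwise, Lemma~\ref{lem:dec} applies with $z$ equal to either component of $\varphi(y)$. It gives $\|y-\varphi(y)\|_\infty\le\theta/4$, contrary to Lemma~\ref{lem:phi}.

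The four blocks have only $4n$ coordinates. So after $\lceil32/\beta\rceil$ quiet steps, one of them has fewer than $\beta n$ fractional coordinates, and later steps preserve this.

Let $R$ perform $\lceil32/\beta\rceil$ steps on every set of four blocks in turn. This is $O(1)$ steps in total, which proves the first two items. On a quiet input, at most three blocks end with $\beta n$ or more fractional coordinates. The number of fractional coordinates is then at most $3n+\beta d+B$. This is at most $\gamma d$ when $d\ge3B/\gamma$.
\end{proof}

\begin{lemma}\label{lem:sparse}
For all $d\ge d_1(\gamma)$ there is a $2^{O(1+m/d)}$-Lipschitz map $\sigma:\Delta_d\to\Delta_d$, evaluated with $O(1)$ queries, such that $\supp\sigma(p)\subseteq\supp p$ for all $p$, and $|\supp\sigma(p)|\le\gamma d$ for quiet $p$.
\end{lemma}

\begin{proof}
Let $a=\lceil4/\gamma\rceil$, and partition $[d]$ into $\lceil d/a\rceil$ groups of size at most $a$. Take $R$ from Lemma~\ref{lem:round} with parameter $1/a^2$. Put $x_i=\cl{2dp_i}$ and $w=R(x)$. For $i$ in a group $I$, let
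\[
v_i=(dp_i-a)_++w_i\prod_{j\in I,\ j<i}(1-w_j),
\]
and set $\sigma(p)=v/\|v\|_1$. If $p_i=0$, then $w_i=0$ and $v_i=0$.

We claim that every group satisfies
\[
\sum_{i\in I}dp_i\le\frac{|I|}2+a^2\sum_{i\in I}v_i .
\]
This is clear if $dp_i<\frac12$ throughout $I$. Otherwise $w_i=1$ for some $i\in I$. The products then sum to $1-\prod_{i\in I}(1-w_i)=1$, and the claim follows from $dp_i\le a+(dp_i-a)_+$.

Summing over the groups gives $\|v\|_1\ge d/(2a^2)$. The map $p\mapsto v$ has Lipschitz constant $d\cdot2^{O(1+m/d)}$, so~\eqref{eq:norm} gives the bound for $\sigma$.

Let $p$ be quiet. The first term of $v_i$ is positive for at most $d/a$ indices. In a group where $w$ has no fractional coordinate, the second term is positive at most once. There are at most $d/a^2$ other groups, and they contain at most $d/a$ indices. Hence $|\supp v|\le3d/a+1$, which is at most $\gamma d$ when $d\ge a$.
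\end{proof}

\subsection{Halving the dimension}

We use the lossless expanders of Capalbo, Reingold, Vadhan and Wigderson~\cite{CRVW}.

\begin{fact}\label{fact:exp}
There are constants $r\ge2$ and $\gamma\in(0,1)$ such that for all large $d$, one can construct in time polynomial in $d$ a bipartite graph with the following properties. Its parts are $[d]$ and $[\lfloor d/2\rfloor]$, its left degree is $r$, and every $T\subseteq[d]$ with $|T|\le\gamma d$ has at least $\frac34r|T|$ neighbors.
\end{fact}

Sizes that are not powers of two are handled by deleting left vertices and adding isolated right vertices. Counting edges shows that, for such a set $T$, at least $r|T|/2\ge|T|$ right vertices have exactly one neighbor in $T$.

\begin{proof}[Proof of Theorem~\ref{thm:map}]
Take $\gamma$ from Fact~\ref{fact:exp}; we may assume that it is rational. Choose $k_0$ so that the fact and Lemma~\ref{lem:sparse} apply to all $d>k_0$. We define $f_d$, with Lipschitz constant $\Lambda_d\ge1$, by recursion on $d$. For $d\le k$ it is the identity.

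Let $d>k$ and $d'=\lfloor d/2\rfloor$. Extend $f_{d'}$ to nonnegative vectors by $\tilde f(g)=\|g\|_1f_{d'}(g/\|g\|_1)$ and $\tilde f(0)=0$. This extension preserves the $\ell_1$ norm and does not enlarge supports. By~\eqref{eq:norm}, it is $(1+2\Lambda_{d'})$-Lipschitz.

\begin{tcolorbox}
\begin{center}
The map $f_d$ from the map $f_{d'}$
\end{center}

{\bf Input:} A point $p\in\Delta_d$.

\begin{enumerate}
\item Compute $u=\sigma(p)$.
\item For each right vertex $j$, let $g_j$ be the largest minus the second largest value of $u_i$ over the neighbors $i$ of $j$. Missing values count as zero. If $g_j>0$, let $o(j)$ be the neighbor with the largest value.
\item Compute $v=\sum_{j:\,g_j>0}\tilde f(g)_j\,e_{o(j)}$.
\item Output $v+(1-\|v\|_1)_+\,p$, divided by its $\ell_1$ norm.
\end{enumerate}
\end{tcolorbox}

\emph{Supports.} If $g_j>0$ then $o(j)\in\supp u\subseteq\supp p$. This proves item~1.

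\emph{Sparsity.} Let $p$ be quiet. For $t>0$, the set $T_t=\{i:u_i>t\}$ has size at most $\gamma d$. The number $g_j$ is the measure of the set of $t>0$ for which $j$ has exactly one neighbor in $T_t$. Therefore
\[
\|v\|_1=\|g\|_1\ge\int_0^\infty|T_t|\,dt=1 .
\]
So the output is a multiple of $v$. The recursive call is quiet too, and by induction $|\supp v|\le|\supp\tilde f(g)|\le k$. This proves item~4.

\emph{Continuity.} The map $u\mapsto g$ is $2r$-Lipschitz. Fix an ordering of $[d]$, and consider the closed convex set of those $u$ whose entries are weakly decreasing in this ordering. On this set we may take $o(j)$ to be the first neighbor of $j$, because $\tilde f(g)_j=0$ when $g_j=0$. So $u\mapsto v$ is $2r(1+2\Lambda_{d'})$-Lipschitz on this set. Every segment splits into finitely many pieces that lie in such sets, so the same bound holds on all of $\Delta_d$.

The vector in step~4 has norm at least one. By~\eqref{eq:norm} and Lemma~\ref{lem:sparse}, we can take
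\[
\Lambda_d\le2^{C(1+m/d)}\Lambda_{d'}
\]
for an absolute constant $C$. The recursion has at most $\log_2d$ levels. The dimensions at these levels exceed $k$ and at least halve each time, so their reciprocals sum to at most $2/k$. Hence $\Lambda_d\le d^C2^{2Cm/k}$, which is item~2.

\emph{Computation.} Each level consists of $O(1)$ polynomial-time stages and makes $O(1)$ queries. If the inputs to a stage have a common denominator of $s$ bits, then its outputs have a common denominator of $O(s+m+\log d)$ bits. After $O(\log d)$ stages, the length is at most $d^{O(1)}(s+m)$. Exact evaluation thus takes polynomial time, which is item~3.
\end{proof}

\section{Short lists}

\subsection{Selecting an approximate maximum}

Fix $d\ge2$, $k\ge k_0$ and a rational $\alpha\in(0,1]$. For $x\in\R^d$, define
\[
u_j=\big(x_j-\max_ix_i+\alpha\big)_+,\qquad F(x)=f(u/\|u\|_1),
\]
where $f$ is the map of Theorem~\ref{thm:map}. Every $j\in\supp F(x)$ satisfies $x_j>\max_ix_i-\alpha$. Since $\|u\|_1\ge\alpha$, inequality~\eqref{eq:norm} gives
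\begin{equation}\label{eq:F}
\|F(x)-F(x')\|_1\le\frac{4d\Lambda}\alpha\|x-x'\|_\infty .
\end{equation}
Let $\Select(x)$ evaluate $F(x)$. It returns a solution of $G$ if one was queried, and otherwise the index of a largest coordinate of $F(x)$.

\begin{lemma}\label{lem:select}
Let $\zeta=\alpha/(10d^3\Lambda)$. For every $x\in\R^d$ there is a set $J$ of at most $k$ indices, each with $x_j>\max_ix_i-\alpha$, such that $\Select(\hat x)$ is in $J$ or is a solution whenever $\|\hat x-x\|_\infty\le\zeta$.
\end{lemma}

\begin{proof}
Let $k'=\min\{k,d\}$ and $J=\{j:F(x)_j>\frac1{k'+1}\}$. Then $|J|\le k'$. If $\hat x$ is quiet, the selected index $j$ has $F(\hat x)_j\ge1/k'$. By~\eqref{eq:F},
\[
\|F(\hat x)-F(x)\|_1\le\frac2{5d^2}<\frac1{k'}-\frac1{k'+1}.
\]
So $j\in J$.
\end{proof}

\subsection{Boosting}

As in~\cite{CMY}, we begin by estimating how often each predictor is output. The frequent predictors have no stable numbering, so we cannot select among them directly. We select instead a gap in their sorted scores.

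\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Suppose that $\mc A$ is $(\rho,\eps)$-stable on $\mc D$. Let $P(h)=\Pr[\mc A(S)=h]$, and define the score
\[
w(h)=\cl{2\min\Big\{\frac{P(h)}\rho,\ 2-\frac{L_{\mc D}(h)}\eps\Big\}-1}.
\]
Some predictor has score one. A positive score implies $P(h)>\rho/2$ and $L_{\mc D}(h)<2\eps$. So fewer than $d=\lceil2/\rho\rceil$ scores are positive. Let $w_1\ge w_2\ge\cdots$ be the sorted scores, padded with zeros, and let $x_j=w_j-w_{j+1}$ for $j\in[d]$. These gaps sum to one. We use Lemma~\ref{lem:select} with $\alpha=\frac1{2d}$.

\begin{tcolorbox}
\begin{center}
Boosted learner $\mc B$
\end{center}
\begin{enumerate}
\item Run $\mc A$ on $N$ independent samples, and draw $N$ further examples.
\item Compute scores $\hat w$ from the empirical frequencies and the empirical losses. Compute their gaps $\hat x$.
\item Run $\Select(\hat x)$. If it returns a solution of $G$, output the solution.
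\item If it returns an index $j$, output the lexicographically first of the $j$ predictors with the highest scores $\hat w$. If fewer than $j$ scores are positive, output any predictor.
\end{enumerate}
\end{tcolorbox}

Take $N=O\big((\zeta\rho\eps)^{-2}\log\frac1{\rho\delta}\big)$, which is of the required form. With probability at least $1-\delta$, two events hold. First, all empirical frequencies are within $\zeta\rho/4$ of $P$. This is uniform convergence for the family of singletons, which has VC dimension one. Second, the empirical losses of the at most $4/\rho$ predictors with $P(h)>\rho/4$ are within $\zeta\eps/4$ of their true losses. On these events, all other predictors have $w(h)=\hat w(h)=0$. Hence $\|\hat w-w\|_\infty\le\zeta/2$. Sorting does not increase the $\ell_\infty$ distance, so $\|\hat x-x\|_\infty\le\zeta$.

Let $J$ be the set that Lemma~\ref{lem:select} assigns to $x$. It depends only on $\mc D$. Every $j\in J$ has $x_j>\frac1d-\alpha=\frac1{2d}>\zeta$. For such $j$, the top $j$ predictors under $\hat w$ are exactly the top $j$ predictors under $w$, and both of their scores are positive. So each $j\in J$ determines a single output, of loss less than $2\eps$. These outputs form the list.
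\end{proof}

\subsection{Removing shared randomness}

A \emph{test on $\ell$ bits} is a randomized procedure that accepts or rejects a string $r\in\{0,1\}^\ell$. It may draw examples from $\mc D$. Let $Q(r)$ be its acceptance probability. The test is \emph{dense} if the average of $Q$ is at least $0.98$, and $r$ is \emph{good} if $Q(r)\ge0.9$. We want to find a good string from a short list.

The next lemma halves the length of the string. It combines the method of conditional expectations with rounding by a shared random threshold, an idea used in~\cite{SZ,ILPS}. Theorem~\ref{thm:map} is what makes the thresholds short. Put $K=\max\{m,k_0\}$.

\begin{lemma}\label{lem:halve}
Let $b$ be even, let $\ell=tb$, and suppose that $2^{b/2}\ge1000\,t(K+1)$. There is a randomized procedure $\mc M(s)$, for $s\in\{0,1\}^{\ell/2}$, that makes $2^{O(b)}$ calls to a given test on $\ell$ bits and outputs a string in $\{0,1\}^\ell$ or a solution of $G$. If the test is dense, then:
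\begin{enumerate}
\item For every $s$, the probability that $\mc M(s)$ outputs a string that is not good is at most $0.001$.
\item For uniform $s$, the probability that two independent runs of $\mc M(s)$ output two different strings is at most $0.003$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=2^{b/2}$, and read $s$ as numbers $s_1,\dots,s_t\in\{0,\dots,M-1\}$. Use the map $F$ with dimension $d=2^b$, list size $K$ and $\alpha=0.05/t$. Since $K\ge m$, we have $\Lambda=2^{O(b)}$. Put $\xi=\alpha/(20d\Lambda M)=2^{-O(b)}$.

The procedure builds its string in $t$ steps. At step $j$, with current prefix $u$, let $x_a$ be the average of $Q$ over the strings that begin with $ua$, for $a\in\{0,1\}^b$. Estimate $x$ by running the test on random completions. With $2^{O(b)}$ calls, we have $\|\hat x-x\|_\infty\le\xi$ at all steps, except with probability $0.001$. Evaluate $p=F(\hat x)$. If a solution is queried, stop and output it. Otherwise, append to $u$ the lexicographically first $a$ such that
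\[
\sum_{a'\le a}p_{a'}>\frac{s_j}M .
\]

The chosen $a$ lies in $\supp p$. So if the estimate is accurate, then $x_a\ge\max x-\alpha-2\xi$. The conditional average of $Q$ thus drops by at most $0.06/t$ at each step. This proves item~1.

For item~2, suppose that two runs reach step $j$ with the same prefix, obtain accurate estimates, and find no solution. By~\eqref{eq:F}, their vectors satisfy $\|p-p'\|_1<\frac1{2M}$. They choose differently only if $s_j/M$ is at distance less than $\frac1{2M}$ from a partial sum of $p$. Since $|\supp p|\le K$, the partial sums take at most $K+1$ values. Each of them excludes at most one value of $s_j$. The number $s_j$ is independent of $p$ and $p'$, so the runs separate at this step with probability at most $(K+1)/M\le0.001/t$. Sum over $j$, and add the failure probabilities of the estimates in the two runs.
\end{proof}

\begin{lemma}\label{lem:seed}
Let $\ell\ge2$ and $k\ge k_0$. There is a procedure that makes
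\[
(\ell m)^{O(\log\ell)}\,2^{O(m/k)}\log(1/\delta)
\]
calls to a given test on $\ell$ bits, and has the following property. If the test is dense, there is a list of at most $k$ good strings such that, with probability at least $1-\delta$, the procedure outputs a member of the list or a solution of $G$.
\end{lemma}

\begin{proof}
Let $b=O(\log(\ell m))$ be the least even integer with $2^{b/2}\ge2000\,\ell(K+1)$. Pad the strings to length $2^Hb$ with $H\ge0$ minimal, so that $2^H\le2\ell$. Put $\delta'=\delta/(H+1)$. By induction on $i\le H$, we handle tests on $2^ib$ bits with $N_i$ calls and failure probability $(i+1)\delta'$.

For $i=0$, estimate all $2^b$ values of $Q$ and apply Lemma~\ref{lem:select} with $\alpha=0.05$. This takes $N_0=2^{O(b+m/k)}\log(1/\delta')$ calls.

For $i>0$, take $\mc M$ from Lemma~\ref{lem:halve}. Define a new test on $2^{i-1}b$ bits: run $\mc M(s)$ twice, and reject if the outputs are two different strings. The new test is dense. Apply the inductive procedure to it. If the result is a solution, output it. If the result is a string $s$, run $\mc M(s)$ another $O(\log(1/\delta'))$ times. Output a solution if one appears, and otherwise the most frequent string.

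Let $s$ belong to the list of the new test. If $\mc M(s)$ outputs a solution with probability at least $0.01$, then we find a solution with probability at least $1-\delta'$. Otherwise, because $s$ is good for the new test, two runs output the same string with probability at least $0.88$. Some string $r_s$ is then output with probability at least $0.88$. It is good by Lemma~\ref{lem:halve}, and we output $r_s$ or a solution with probability at least $1-\delta'$. The strings $r_s$ form the required list.

Finally, $N_i\le2^{O(b)}(N_{i-1}+\log(1/\delta'))$, and $H=O(\log\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
Test $r$ by running $\mc A(\cdot\,;r)$ on two fresh samples. Accept if the outputs are equal and their empirical loss on $O(1/\eps^2)$ fresh examples is at most $3\eps/2$. Choose the constant so that the empirical loss is within $\eps/2$ of the true loss with probability $0.999$. If $\mc A$ is $\eps$-replicable on $\mc D$, then the average of $Q$ is at least $0.989$.

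For a good $r$, two runs agree on a predictor of loss at most $2\eps$ with probability at least $0.89$. So one predictor $h_r$ of loss at most $2\eps$ is output with probability at least $0.89$. Apply Lemma~\ref{lem:seed} with $\delta/2$. If it returns a solution, output it. If it returns $r$, output the most frequent result of $O(\log(1/\delta))$ runs of $\mc A(\cdot\,;r)$. The list consists of the predictors $h_r$ for $r$ in the list of the lemma. The time bound follows from item~3 of Theorem~\ref{thm:map}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shared}]
Sample $G$ as in (b), and put $k=\max\{m,k_0\}$. Supply the shared bits of $\mc A$ from the generator in (a), and apply the preceding construction to the seed. Since $\ell$ and $m$ are now polylogarithmic in $\lambda$, the factor $(\ell m)^{O(\log\ell)}2^{O(m/k)}$ is $\lambda^{o(1)}$.

Fix an efficient adversary. For any sampling circuit that it outputs, the test in the preceding proof is a circuit of polynomial size. So for large $\lambda$, the generator changes the average acceptance probability by at most $0.009$. The test on seeds is therefore dense whenever $\mc A$ is $\eps$-replicable on the sampled distribution, and $\mc B$ is $(k,2\eps,\delta)$-list replicable on it modulo $G$. Whenever the adversary succeeds, one run of $\mc B$ solves $G$ with probability at least $\delta$. By (b), the adversary succeeds with negligible probability.
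\end{proof}

\section{Locating hard distributions}

\subsection{Upper bounds}

The family of distributions and the partition of the predictors in the next proof are those of~\cite{CMY}. We replace the Poincar\'e--Miranda theorem by a coloring of a grid.

\begin{proof}[Proof of Proposition~\ref{prop:locate}]
Name the shattered points $1,\dots,k$. For $t\in[-1,1]^{k-1}$, let $\mc D_t$ give mass $|t_j|/k$ to $(j,\sign t_j)$ for each $j<k$, and the remaining mass to $(k,+)$. This distribution is realizable. For $j<k$, let $\mc F_j$ consist of the predictors whose first minus sign on $1,\dots,k-1$ is at $j$. Let $\mc F_k$ consist of all other predictors. Put
\[
P_j(t)=\Pr_{S\sim\mc D_t^n}[\mc A(S)\in\mc F_j].
\]
The total variation distance between $\mc D_t$ and $\mc D_{t'}$ is at most $\|t-t'\|_\infty$, so $P_j$ is $n$-Lipschitz.

Consider the grid of mesh $\mu=1/(100nk)$. At a grid point, an example from $\mc D_t$ can be computed from $t$ and a uniform element of $[k/\mu]$. Fix $O(k^3\log(nk))$ independent random tapes, each supplying a sample and the coins of $\mc A$. Use the same tapes at all grid points to define estimates $\hat P_j(t)$. By Hoeffding's inequality and a union bound, with probability $0.99$ all the estimates are within $1/(100k)$ of the truth. Assume that this holds.

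Forbid the color $j<k$ at $t$ if $t_j=1$. Forbid the color $k$ if some coordinate of $t$ is $-1$. At least one color is allowed at every point. Give each grid point the allowed color with the largest estimate, breaking ties by index.

Let $\nu(t)=e_j$ if $t$ has color $j<k$, and $\nu(t)=(-1,\dots,-1)$ if it has color $k$. Extend $\nu$ affinely over the standard triangulation of the grid. The map $t\mapsto t+\mu\nu(t)$ takes the cube into itself, so it has a fixed point.

A point with $\|\nu\|_\infty<\frac1{2k}$ lies in a simplex that has all $k$ colors. Indeed, let $\omega_j$ be the total barycentric weight of color $j$ at this point. Then $\nu_j=\omega_j-\omega_k$, so any two weights differ by less than $1/k$. Some weight is at least $1/k$, and hence all are positive.

Such a simplex can be found by searching the grid, with $(nk)^{O(k)}$ runs of $\mc A$. Alternatively, note that our map is computable in polynomial time and has a polynomial Lipschitz constant. For such maps, finding a point of prescribed small displacement reduces to \EOL~\cite{Pap,EY}.

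Let $t$ be a vertex of a simplex with all colors, and let $i\in[k]$. If $i$ is forbidden at some vertex of the simplex, then every $h\in\mc F_i$ has
\[
L_{\mc D_t}(h)\ge\frac{1-\mu}k>\frac1{2k}.
\]
Otherwise, for each $j$ we compare the colors $i$ and $j$ at the vertex of color $j$, and obtain
\[
P_i(t)\le P_j(t)+2n\mu+\frac2{100k}=P_j(t)+\frac{0.04}k .
\]
Averaging over $j$ gives $P_i(t)\le1.04/k$. So $\mc D_t$ is $(\frac{1.1}k,\frac1{2k})$-hard.
\end{proof}

\subsection{Lower bounds}

We boost a discrete version of the random-cutoff learner of~\cite{CMY}. Let $\eps=\frac1{4d}$ and $s=\frac\eps{4d^2}$. The learner $\mc A$ picks $\kappa$ uniformly from $\{s,2s,\dots,2ds\}$. It gives the observed label to each point of empirical mass at least $\kappa$, and the label $+$ to all other points.

Fix a realizable distribution on $[d]$. Each of its $d$ masses is at distance less than $s/2$ from at most one cutoff. So some cutoff is at distance at least $s/2$ from all the masses. With $d^{O(1)}$ examples, all empirical masses have error less than $s/2$ with probability at least $\frac12$. If this happens and that cutoff is picked, the output is a fixed predictor of loss at most $d\kappa\le\eps$. Hence $\mc A$ is $(\frac1{4d},\frac1{4d})$-stable on every realizable distribution.

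Let $\mc B_G$ be the learner that Theorem~\ref{thm:boost} produces from $\mc A$, with list size $k$ and $\delta=\frac14$. Suppose that a realizable $\mc D$ is $(\frac1{4k},\frac1{2d})$-hard for $\mc B_G$. Then the $k$ members of the list are together output with probability less than $\frac14$. It follows that
\begin{equation}\label{eq:solve}
\Pr[\text{one run of $\mc B_G$ on $\mc D$ finds a solution of $G$}]\ge\tfrac12 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
Proposition~\ref{prop:locate}, with $k=d$, reduces the problem to \EOL. Conversely, let $G$ be an instance on $m$ bits. Put $k=\max\{m,k_0\}$, and take the least $d$ with $d^\gamma\ge4k$ and $d^{1-\gamma}\ge1.1$. A circuit for $\mc B_G$ can be constructed in polynomial time. A $(d^{-\gamma},\frac1{2d})$-hard distribution is also $(\frac1{4k},\frac1{2d})$-hard. By~\eqref{eq:solve}, running $\mc B_G$ on it solves $G$ with probability at least $\frac12$.
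\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Let $m=3k\lceil\log_2d\rceil$, and let $G$ be a uniformly random Hamiltonian path that starts at $0$. Since $2^{O(m/k)}=d^{O(1)}$, the sample size of $\mc B_G$ is at most $d^C$ for an absolute constant $C$.

The only solution is the last vertex of the path. After $i$ queries that miss it, the revealed edges split $V$ into at least $2^m-2i$ segments. Conditioned on the answers, the segments that do not contain $0$ appear in a uniformly random order. So the next query is the solution with probability at most $1/(2^m-2i-1)$. Thus $T$ queries hit the solution with probability $O(T/2^m)$.

Each run of $\mc B_G$ makes $O(\log d)$ queries. Simulate the adversary, and then run $\mc B_G$ once on the distribution that it outputs. This takes $T=O(d^k\log d)$ queries. By~\eqref{eq:solve}, the adversary succeeds with probability $O(T/2^m)=O(d^{-k})$.
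\end{proof}

\end{document}
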